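# Period Three Implies Divergence: Stable Schedules for Collaborative Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Balu, Hegde and Sarkar analyze consensus-based distributed SGD (CDSGD) through a Lyapunov function that depends on the step size and the network. We determine how far the stability it provides extends, for smooth, coercive and Lipschitz local objectives. A periodic schedule of step sizes $\alpha_k$ and doubly stochastic matrices $\Pi_k$ keeps the noise-free iterates bounded on all such problems if and only if every $\Pi_k$ is symmetric and either $(I-\Pi_k)/\alpha_k$ is constant or the period is two. For every other periodic schedule, however small its steps, we construct a two-dimensional problem with a convex global loss on which the loss tends to infinity from every initial point. For slowly varying step sizes on a fixed symmetric network, we find the worst-case growth of the loss up to constants. It is the value of a total-variation denoising problem for the step-size sequence.

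## 1 Introduction

This paper asks which step-size and communication schedules keep consensus-based gradient methods from diverging. In CDSGD [1], the stochastic form of decentralized gradient descent [2], each agent averages its neighbors' parameters and takes a local gradient step. With a fixed symmetric interaction matrix and a fixed step size, this is a gradient method for a penalized objective. With exact gradients that objective decreases, so the iterates stay bounded whenever the local losses are coercive.

Training schedules are often more varied. Learning rates are cycled or restarted [3, 4], communication rounds are skipped, and links may be directed. Jiang et al. list time-varying directed graphs, and the interaction of learning rate with consensus, as open directions. A single agent can vary its step size freely, because every sufficiently small step lowers its loss. In a network, changing the step size also changes the function being lowered. We show that repeated changes can carry all the agents uphill forever.

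**Table 1: Stability results for nonconvex local objectives**

| Work | Network | Step size | Result |
|---|---|---|---|
| [1], [6] | fixed, symmetric | constant | Lyapunov descent |
| [6] | fixed, symmetric | $a(k+1)^{-\epsilon}$, $0<\epsilon\le1$ | loss converges |
| [7] (push-sum) | varying, directed | monotone, square-summable | convergence |
| [10] | fixed | constant | divergence without local smoothness |
| Theorem 1 | periodic, possibly directed | periodic | necessary and sufficient condition |
| Theorem 3 | fixed, symmetric | slowly varying | matching bounds on loss growth |

**Contribution**: We classify the periodic schedules that are stable under the step-size restriction of [1] (Theorem 1). On any fixed symmetric network, the steps $a,b,a,b,\dots$ are stable, whereas $a,a,b,a,a,b,\dots$ are unstable whenever $a\ne b$. If the objectives need not be Lipschitz, every unstable periodic schedule admits exponential growth of the gradient norm (Theorem 2). For slowly varying steps, we prove an upper bound on the loss and a matching lower bound for each schedule and each symmetric network (Theorem 3). To our knowledge, these are the first necessary and sufficient stability conditions for nonconstant schedules on this class of problems.

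**Related work**: The Lyapunov function goes back to Yuan, Ling and Yin [5], and Zeng and Yin [6] used it for nonconvex objectives. Tatarenko and Touri [7] treat time-varying directed graphs with square-summable steps. Approximate descent arguments, such as that of [8], lose a term of order $\alpha_k^3$ per iteration. Our upper bound interpolates between such estimates and those for monotone steps. Koloskova et al. [9] bound the average squared gradient norm on changing topologies under a heterogeneity assumption, but this does not bound the loss or the iterates.

Known divergence examples use local gradients that are not Lipschitz [10], or a concave local objective and a step size above a threshold [11]. Closest to our work, Charles and Rush [12] show that federated averaging with enough local steps can follow a non-conservative vector field and cycle. They do not obtain a classification of schedules.

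We borrow three ideas. The two-step energy for period two is modeled on that of iterated-map neural networks [13]. Uphill transport by a periodically changing potential is the ratchet effect of physics [14]. The functional in Theorem 3 is a weighted version of that of Rudin, Osher and Fatemi [15], and its optimality conditions are those of the taut string [16].

Section 2 states the assumptions, and Section 3 describes the algorithm and our tools. Section 4 gives the main results, Section 5 applies them, and Section 6 concludes. Proofs are in the supplementary Section 7.

## 2 Formulation

There are $N\ge2$ agents. Agent $j$ has an objective $f_j:\mathbb R^d\to\mathbb R$, and the global loss is $f=\frac1N\sum_jf_j$. The $f_j$ may differ, as they do when each agent holds its own data. For $\mathbf x=(x^1,\dots,x^N)$, put
$$\|\mathbf x\|^2=\frac1N\sum_j|x^j|^2,\qquad F(\mathbf x)=\frac1N\sum_jf_j(x^j),\qquad \mathbf g(\mathbf x)=(\nabla f_j(x^j))_j .$$
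Then $\mathbf g$ is the gradient of $F$ for the associated inner product. The constant $\gamma>0$ is fixed throughout.

**Assumption 1.** Each $f_j$ is a) $\gamma$-smooth, meaning that $\nabla f_j$ is $\gamma$-Lipschitz; b) coercive; and c) Lipschitz continuous.

These are the conditions in Assumption 1 of [1]. After adding constants, we may take $f_j\ge0$.

A *schedule* is a sequence of interaction matrices $\Pi_k=(\pi_{k,jl})$ and step sizes $\alpha_k$, for $k\ge0$.

**Assumption 2.** a) Each $\Pi_k$ is nonnegative and doubly stochastic; b) the pairs $(j,l)$ with $\pi_{k,jl}>0$ for some $k$ form a strongly connected graph; and c) $0<\alpha_k\gamma\le\lambda_{\min}\big(\frac12(\Pi_k+\Pi_k^T)\big)$.

Assumption 2 is in force throughout. For a fixed symmetric matrix and exact gradients, part c) is the step-size condition of [1]. It implies $\pi_{k,jj}\ge\alpha_k\gamma$.

## 3 The Algorithm

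### 3.1 CDSGD with a schedule

With exact gradients, the update is
$$\mathbf x_{k+1}=\Pi_k\mathbf x_k-\alpha_k\mathbf g(\mathbf x_k).\tag{1}$$
We write $s_k=\frac1N\sum_jx^j_k$. Exact gradients are a special case of the noise model in [1], so our counterexamples also limit what can be proved in that model.

**Definition 1.** A schedule is *stable* if the iterates (1) are bounded for every $d$, all objectives satisfying Assumption 1, and every initial point.

Let $\mathcal L_k=(I-\Pi_k)/\alpha_k$. If $\Pi_k$ is symmetric, then (1) is a gradient step on the Lyapunov function
$$V_k(\mathbf x)=F(\mathbf x)+\tfrac12\langle\mathbf x,\mathcal L_k\mathbf x\rangle .$$

**Definition 2.** The *effective period* $m$ of a periodic schedule is $1$ if $\mathcal L_k$ is constant. Otherwise it is the least period of $(\Pi_k,\alpha_k)$.

### 3.2 Tools for stability analysis

Fix a periodic schedule. An *array* $Y=(Y^j_r)$ has one real entry for each agent $j$ and each phase $r\in\mathbb Z_m$. Time indices of arrays are read modulo $m$. For $r=0,\dots,m-1$, define
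$$(MY)_r=Y_{r+1}-\Pi_rY_r,\qquad (DY)_r=\frac{(MY)_r}{\alpha_r}=\frac{Y_{r+1}-Y_r}{\alpha_r}+\mathcal L_rY_r .$$
For every $k\ge0$, including when $m=1$,
$$Y_{k+1}=\Pi_kY_k+\alpha_k(DY)_k.\tag{2}$$
Thus $Y$ is a periodic orbit of (1) when the gradients along it are $-DY$.

**Lemma 1.** $M$ is symmetric if and only if $m\le2$ and every $\Pi_k$ is symmetric. The range of $M$ consists of the arrays whose entries sum to zero. The operator $D+\frac\gamma2I$ is invertible.

The next lemma builds a clock: a coordinate whose value tells each agent the current phase.

**Lemma 2.** There are an array $X$ with $Nm$ distinct entries and convex, coercive, Lipschitz, $\frac34\gamma$-smooth functions $h_j:\mathbb R\to\mathbb R$ such that $h_j'(X^j_r)=-(DX)^j_r$. Moreover, $h_j'$ has slope at least $\gamma/4$ within distance $1$ of each $X^j_r$.

With a clock, a fixed objective can present a different potential in a second coordinate at each phase. If $M$ is not symmetric, these potentials can hold the agents against a constant slope $\theta$, anywhere along that coordinate.

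**Lemma 3.** Suppose $M$ is not symmetric. There are $\theta>0$, $2\pi$-periodic $C^\infty$ functions $\psi^j_r$ with $|(\psi^j_r)''|\le\gamma/100$, and arrays $Y(\tau)$, $\tau\in\mathbb R$, with $\frac12\le\partial_\tau Y^j_r\le2$, such that
$$(\psi^j_r)'\big(Y^j_r(\tau)\big)+\theta=-(DY(\tau))^j_r\qquad\text{for all }j,r,\tau.\tag{3}$$

When the slope is smaller than $\theta$, the agents climb it.

## 4 Main Results

The first result shows that the symmetry of $M$ decides stability.

**Theorem 1** (Classification of periodic schedules). *A periodic schedule is stable if and only if every $\Pi_k$ is symmetric and $m\le2$. More precisely:*

*(i) If this condition holds, the iterates are bounded even without Assumption 1c).*

*(ii) If it fails, there are objectives on $\mathbb R^2$ satisfying Assumption 1, with $f$ convex, and constants $c,\varepsilon>0$, such that from every initial point*
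$$\liminf_{k\to\infty}\frac{f(s_k)}{k}\ge c .$$
*This remains true if each local gradient is corrupted by an arbitrary error of norm at most $\varepsilon$.*

**Remark 1.** In (ii), the loss diverges even when all agents start at a global minimizer. Centralized gradient descent with the same step sizes minimizes the same $f$. The objectives depend on the schedule, and the rescaling $f_j\mapsto t^2f_j(\cdot/t)$ makes their Lipschitz constants as small as desired. Hence no upper bound on the step size in terms of smoothness, Lipschitz constants and the network can ensure stability.

In Theorem 1 the agents climb a gentle slope, which is consistent with bounds on the average gradient norm. Without Assumption 1c), the gradient norm can diverge too.

**Theorem 2** (Exponential divergence). *For every unstable periodic schedule there are objectives on $\mathbb R^2$ satisfying Assumption 1a) and 1b), and a constant $c>0$, with the following properties. The global loss has a single stationary point and satisfies the Polyak–Łojasiewicz inequality $|\nabla f|^2\ge c(f-\min f)$. From an open set of initial points, which includes points of exact consensus, $|\nabla f(s_k)|\ge e^{ck}$ for all large $k$.*

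We turn to step sizes that need not be periodic. Let $\Pi_k=\Pi$ be fixed and symmetric, with spectral gap $p=1-\lambda_2(\Pi)$. For positive weights $\omega=(\omega_k)$, define
$$R_K(\omega)=\min_{\beta\in\mathbb R^K}\Big\{\sum_{k=1}^{K-1}|\beta_k-\beta_{k-1}|+\sum_{k=0}^{K-1}\omega_k(\alpha_k-\beta_k)^2\Big\},\qquad R_K=R_K(\alpha).$$
This is nondecreasing in $K$. It compares the schedule with a reference schedule $\beta$, charging for the variation of $\beta$ and for its distance from $\alpha$. Below, $c,C>0$ may depend on the network, schedule, objectives and initial point, but not on $K$.

**Proposition 1** (Upper bound). *Suppose $\alpha_k\le\omega_k\le p/(20\gamma)$ and $\limsup_k\omega_{k+1}/\omega_k\le1$. Under Assumption 1,*
$$f(s_K)\le C\big(1+R_K(\omega)\big).$$
*Without Assumption 1c), $f(s_K)\le Ce^{CR_K(\omega)}$. In both cases the iterates are bounded if $\sup_KR_K(\omega)<\infty$.*

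Call the step sizes *slowly varying* if $\zeta_k=\sup_{l\ge k}|\alpha_{l+1}/\alpha_l-1|$ satisfies $\zeta_k\to0$ and $\sum_k\alpha_k\zeta_k^2<\infty$.

**Theorem 3** (Worst-case growth of the loss). *Let $\Pi$ be fixed and symmetric, and let $\alpha_k\le p/(20\gamma)$ be slowly varying. Every problem satisfying Assumption 1 has $f(s_K)\le C(1+R_K)$. Conversely, there is one such problem on $\mathbb R^N$ for which, starting from $\mathbf x_0=0$,*
$$f(s_K)\ge cR_K-C\qquad\text{for all }K.$$
*In particular, the schedule is stable if and only if $\sup_KR_K<\infty$.*

**Remark 2.** The lower bound needs some restriction on rapid variation. Two distinct alternating step sizes give $R_K$ of order $K$, yet they are stable by Theorem 1.

## 5 Examples

### 5.1 Periodic schedules

Theorem 1 gives the following conclusions, where $\Pi$ is symmetric and connected.

- **Cyclic learning rates.** With $\Pi_k=\Pi$, every step-size sequence of least period at least three is unstable.
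- **Skipped communication.** Keep $\alpha$ constant, apply $\Pi$ once every $E$ iterations, and apply $I$ otherwise. This is stable exactly when $E\le2$.
- **Directed networks.** Every fixed nonsymmetric matrix allowed by Assumption 2, such as a lazy directed ring, is unstable at every admissible constant step size.
- **Scaled mixing.** Let $\bar\alpha=\max_k\alpha_k\le\lambda_{\min}(\Pi)/\gamma$ and $\Pi_k=I-(\alpha_k/\bar\alpha)(I-\Pi)$. Then $\mathcal L_k$ is constant, so any such cycle of learning rates is stable. For a cycle of least period at least three, making $I-\Pi_k$ proportional to $\alpha_k$ is the only stable periodic choice.

### 5.2 Diminishing step sizes

Let $\Pi$ be fixed and symmetric, and let all steps be at most $p/(20\gamma)$. Taking $\beta=\omega=\alpha$ in Proposition 1 shows that every nonincreasing sequence is stable. Taking $\beta=0$ and $\omega_k=a(k+1)^{-\epsilon}\le p/(20\gamma)$ shows that every sequence below $\omega$ is stable if $\epsilon>1/3$. This exponent is optimal.

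**Corollary 1.** *Let $\alpha_k=a(k+1)^{-\epsilon}(2+\sin k^\nu)$, where $0<a\le p/(60\gamma)$, $0\le\epsilon\le1$ and $0<\nu<(1+\epsilon)/2$. This schedule is stable if and only if $\epsilon>1/3$ or $\nu<\epsilon$. If $\epsilon<\min(\nu,1/3)$, the worst-case loss grows as $K^{\min(\nu-\epsilon,\,1-3\epsilon)}$.*

## 6 Conclusion and Future Work

Among periodic schedules, the stability provided by the Lyapunov function of [1] extends to those that leave the function unchanged and to symmetric schedules of period two. It extends to no others. For slowly varying steps on a fixed symmetric network, $R_K$ gives the worst-case growth of the loss.

Our positive results concern exact gradients, and we have not optimized the constants in the divergence rates. Open questions include (i) a criterion for step sizes that are neither periodic nor slowly varying, (ii) the dependence of the rates on the topology, and (iii) a classification for the momentum variants of [1].

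## 7 Supplementary Materials

### 7.1 Proofs of the lemmas

**Proof of Lemma 1.** If $m\ge3$, block $(r,r+1)$ of $M$ is $I$ and block $(r+1,r)$ is zero. If $m=2$, both off-diagonal blocks are $I$, and the diagonal blocks are $-\Pi_0$ and $-\Pi_1$. If $m=1$, then $M=\alpha_0\mathcal L_0$ and $\Pi_k=I-\alpha_k\mathcal L_0$. This proves the first claim.

Let $\bar\Pi$ be the product of the $\Pi_k$ over a full period of the schedule. The factors have positive diagonals, so $\bar\Pi$ is irreducible with positive diagonal. If $MY=0$, then (2) gives $Y_0=\bar\Pi Y_0$, and hence $Y$ is constant. So the kernel of $M$ has dimension one. Column stochasticity shows that the entries of any $MY$ sum to zero, and the second claim follows by counting dimensions.

If $(D+\frac\gamma2I)Y=0$, then $Y_{k+1}=(\Pi_k-\frac{\alpha_k\gamma}2I)Y_k$. These matrices are nonnegative with row sums less than one. Since $Y$ is periodic, $Y=0$. ∎

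**Proof of Lemma 2.** Put $\mu=\gamma/2$. For an array $b$, let $X=(D+\mu I)^{-1}b$. Call $b$ *admissible* if every triple $(j,r,r')$ satisfies
$$b^j_r=b^j_{r'}\qquad\text{or}\qquad|b^j_r-b^j_{r'}|<\tfrac\mu2|X^j_r-X^j_{r'}|.\tag{4}$$
The array $b=0$ is admissible. Call a triple *separated* if $X^j_r\ne X^j_{r'}$, and choose an admissible $b$ with as many separated triples as possible. We claim that every triple with $r\ne r'$ is separated. There is nothing to prove if $m=1$, so assume $m\ge2$.

Write $r\sim_jr'$ when $X^j_r=X^j_{r'}$. Let $\mathcal S_j$ be the algebra of functions on $\mathbb Z_m$ that are constant on the classes of $\sim_j$. Let $\mathcal S$ be the space of arrays whose $j$th component lies in $\mathcal S_j$ for every $j$.

Take $b'\in\mathcal S$. Separated triples satisfy the strict inequality in (4), which persists for $b+tb'$ when $t$ is small. On all other triples, both $b$ and $b'$ have equal entries. So $b+tb'$ is admissible and loses no separated triple. By maximality it gains none, which means $(D+\mu I)^{-1}b'\in\mathcal S$. An injective linear map of $\mathcal S$ into itself is onto, so $D\mathcal S\subseteq\mathcal S$.

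Apply $D$ to the array whose $l$th component is $\varphi\in\mathcal S_l$ and whose other components vanish. The choice $\varphi=1$ shows that $r\mapsto(\mathcal L_r)_{jl}$ lies in $\mathcal S_j$ for all $j,l$. For general $\varphi$ it then follows that
$$r\mapsto\frac{\varphi(r+1)-\varphi(r)}{\alpha_r}\ \text{ lies in }\mathcal S_l,\qquad r\mapsto(\mathcal L_r)_{jl}\varphi(r)\ \text{ lies in }\mathcal S_j.\tag{5}$$

Suppose $\sim_l$ has more than one class. Each class $A$ contains some $r_0$ for which $r_0+1$ lies in a different class $A'$. With $\varphi=1_{A'}$, the first function in (5) equals $1_{A'}(r+1)/\alpha_r$ on $A$. It is constant on $A$ and nonzero at $r_0$. Thus $A+1\subseteq A'$, and $\alpha_r$ is constant on $A$. So $\sim_l$ is invariant under shifts, and its classes are the cosets of a subgroup $\Gamma_l\subseteq\mathbb Z_m$. If there is only one class, put $\Gamma_l=\mathbb Z_m$.

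If $j\ne l$ and $\pi_{r_0,jl}>0$, take $\varphi=1_{r_0+\Gamma_l}$. The second function in (5) is nonzero at $r_0$, hence on all of $r_0+\Gamma_j$. This gives $\Gamma_j\subseteq\Gamma_l$. By strong connectivity, all the $\Gamma_j$ equal one subgroup $\Gamma$.

The sequence $\mathcal L_r$ is $\Gamma$-invariant and not constant, so $\Gamma\ne\mathbb Z_m$. As shown above, $\alpha_r$ is then $\Gamma$-invariant, and so is $\Pi_r=I-\alpha_r\mathcal L_r$. Since $m$ is the least period, $\Gamma=\{0\}$. This proves the claim.

The strict inequality in (4) now holds for all $r\ne r'$. We may therefore perturb $X$ slightly, with $b=(D+\mu I)X$, to make all $Nm$ entries distinct. Define $h_j'$ by linear interpolation of the values $-(DX)^j_r=\mu X^j_r-b^j_r$ at the nodes $X^j_r$. By (4), its slopes lie between $\gamma/4$ and $3\gamma/4$. Continue it with slope $\mu$ on both sides, for at least unit distance and until it is negative on the left and positive on the right. Beyond that, keep it constant. ∎

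**Proof of Lemma 3.** Choose arrays $a,b$ with $\langle a,Mb\rangle>\langle b,Ma\rangle$ in the standard inner product. Put
$$A^j_r=\tfrac12\big(a^j_r(Db)^j_r-b^j_r(Da)^j_r\big),\qquad\theta_0=\frac{\sum_{j,r}\alpha_rA^j_r}{N\sum_r\alpha_r}>0 .$$
The array $\alpha_r(A^j_r-\theta_0)$ sums to zero. By Lemma 1, there is an array $o$ with $Do=A-\theta_0\mathbf 1$. For small $t>0$, set
$$Y(\tau)=\tau\mathbf 1+t^2o+t(a\cos\tau+b\sin\tau).$$
Each entry has derivative $1+O(t)$. We may thus define $\phi^j_r$ on $\mathbb R$ by $\phi^j_r(Y^j_r(\tau))=-(DY(\tau))^j_r$. Since $D\mathbf 1=0$, this function is $2\pi$-periodic and has derivative $O(t)$. Suppressing $j,r$, its mean over a period is
$$-\frac1{2\pi}\int_0^{2\pi}\big(t^2Do+tDa\cos\tau+tDb\sin\tau\big)\big(1-ta\sin\tau+tb\cos\tau\big)\,d\tau=t^2(A-Do)=t^2\theta_0 .$$
Take $t$ small, put $\theta=t^2\theta_0$, and let $\psi^j_r$ be an antiderivative of $\phi^j_r-\theta$. ∎

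### 7.2 Proofs for periodic schedules

**Proof of Theorem 1(i).** Put $U_k=\alpha_kV_k\ge\alpha_kF$ and $\mathbf d_k=\mathbf x_{k+1}-\mathbf x_k=-\nabla U_k(\mathbf x_k)$. Since $\alpha_k\gamma+1-\lambda_{\min}(\Pi_k)\le1$, every $\mathbf v$ satisfies
$$U_k(\mathbf x_k+\mathbf v)\le U_k(\mathbf x_k)-\langle\mathbf d_k,\mathbf v\rangle+\tfrac12\|\mathbf v\|^2.\tag{6}$$
If $m=1$, then $V_k$ does not depend on $k$. By (6) it is nonincreasing along the iterates, and coercivity gives boundedness.

If $m=2$, define
$$W_k=U_k(\mathbf x_k)+U_{k+1}(\mathbf x_{k+1})-\tfrac12\|\mathbf d_k\|^2 .$$
Taking $\mathbf v=\mathbf d_k+\mathbf d_{k+1}$ in (6) gives
$$U_k(\mathbf x_{k+2})\le U_k(\mathbf x_k)-\tfrac12\|\mathbf d_k\|^2+\tfrac12\|\mathbf d_{k+1}\|^2 .$$
Because $U_{k+2}=U_k$, this says $W_{k+1}\le W_k$. Taking $\mathbf v=\mathbf d_k$ gives $W_k\ge(\alpha_0+\alpha_1)F(\mathbf x_{k+1})$. Coercivity again gives boundedness. ∎

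For the rest of this subsection, $M$ is not symmetric. Write points of $\mathbb R^2$ as $x=(\xi,y)$. Choose $\varrho\in(0,1]$ so that the entries of $X$ are more than $4\varrho$ apart. Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. With agent indices read modulo $N$, define
$$B_j(\xi,y)=\delta^2\sum_r\chi\Big(\frac{\xi-X^j_r}{\varrho}\Big)\psi^j_r\Big(\frac y\delta\Big),\qquad q_j=h_j(\xi)+B_j-B_{j+1}.$$
Then $\sum_jq_j=\sum_jh_j(\xi)$, and each $q_j-h_j$ is bounded with bounded gradient. The $Nm$ cutoffs have disjoint supports, so the Hessian of $q_j-h_j$ has norm at most $\gamma/100+O(\delta)$.

Put $\varepsilon_0=\delta\theta/2$. Fix $\delta>0$ so small that every $q_j$ is $0.8\gamma$-smooth and
$$|\partial_\xi(q_j-h_j)|+\varepsilon_0\le\gamma\varrho/8.\tag{7}$$

**Lemma 4.** *Suppose that*
$$x^j_{k+1}=\sum_l\pi_{k,jl}x^l_k-\alpha_k\big(\nabla q_j(x^j_k)+e^j_k\big),\qquad|e^j_k|\le\varepsilon_0.\tag{8}$$
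*Then $\liminf_ky^j_k/k\ge c_0>0$ for every $j$. If all $|x^j_0|\le1$, then $|\xi^j_k|\le C_0$ and $|x^j_k-x^l_k|\le C_0$ for as long as (8) holds. The constants $c_0,C_0$ do not depend on the errors or the initial point.*

**Proof.** Since $\pi_{k,jj}\ge\alpha_k\gamma$, the map $\xi\mapsto\Pi_k\xi-\alpha_k(h_j'(\xi^j))_j$ preserves the coordinatewise order. By (2) and Lemma 2, it sends $X_k$ to $X_{k+1}$. Let $E_k=\max_j|\xi^j_k-X^j_k|$. Comparing $\xi_k$ with $X_k\pm E_k\mathbf 1$ and using (7), we get
$$E_{k+1}\le E_k-\frac{\alpha_k\gamma}4\Big(\min(E_k,1)-\frac\varrho2\Big).$$
Hence $E_k\le\max(E_0,1)$ for all $k$, and $E_k<\varrho$ from some time $k_0$ onward.

For $k\ge k_0$ we therefore have $\partial_yq_j(x^j_k)=\delta(\psi^j_k)'(y^j_k/\delta)$. The vector $\tilde y_k=y_k/\delta$ satisfies
$$\tilde y^j_{k+1}\ge(\Pi_k\tilde y_k)^j-\alpha_k\big((\psi^j_k)'(\tilde y^j_k)+\theta\big)+\alpha_k\theta/2 .$$
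The right side is again order preserving. So if $\tilde y_k\ge Y_k(\tau)$, equations (2) and (3) give
$$\tilde y_{k+1}\ge Y_{k+1}(\tau)+\tfrac12\alpha_k\theta\mathbf 1\ge Y_{k+1}(\tau+\alpha_k\theta/4).$$
The inequality $\tilde y_{k_0}\ge Y_{k_0}(\tau)$ holds for some $\tau$. Induction gives the first claim with $c_0=\delta\theta\min_k\alpha_k/8$.

The bound on $\xi^j_k$ follows from that on $E_k$. The disagreement is bounded because the gradients and errors are bounded, while the powers of $\bar\Pi$ decay geometrically on vectors of mean zero. ∎

**Proof of Theorem 1(ii).** By Lemma 1, $M$ is not symmetric. Set
$$f_j=q_j+\tfrac{\varepsilon_0}2\sqrt{1+y^2}.$$
These functions are Lipschitz and coercive. They are $\gamma$-smooth because $\varepsilon_0\le\gamma/8$. Their average
$$f=\frac1N\sum_jh_j(\xi)+\tfrac{\varepsilon_0}2\sqrt{1+y^2}$$
is convex. The added term has gradient of norm at most $\varepsilon_0/2$. Thus CDSGD satisfies (8), even with additional errors of norm $\varepsilon=\varepsilon_0/2$. Lemma 4 gives $\liminf_kf(s_k)/k\ge\varepsilon_0c_0/2$. ∎

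**Proof of Theorem 2.** We transform the same example by a complex exponential. Identify $(\xi,y)$ with $z=y+i\xi$, and identify gradients with complex numbers in the same way.

Put $\tilde q_j=\chi(\xi/T)q_j+C_1$. On the support of the cutoff, $|q_j|=O(T)$ and $|\nabla q_j|=O(1)$. So $\tilde q_j$ is $0.9\gamma$-smooth for a sufficiently large $T>C_0$. It is bounded, has bounded gradient, and is constant for $|\xi|\ge2T$. Choose $C_1$ so that $\tilde q_j\ge1$.

For $0<\eta<\pi/(2T)$, write each nonzero $w\in\mathbb C$ as $w=e^{\eta z}/\eta$ with $|\xi|\le\pi/\eta$. Define
$$f_j(w)=\eta^2|w|^2\tilde q_j(z),\qquad f_j(0)=0 .$$
This is well defined across the negative real axis, near which $\tilde q_j=C_1$. It is coercive, and the chain rule gives
$$\nabla f_j(w)=\eta w\big(\nabla\tilde q_j(z)+2\eta\tilde q_j(z)\big).$$
Since $|dz|=|dw|/|\eta w|$, this gradient has Lipschitz constant $0.9\gamma+O(\eta)$. That is at most $\gamma$ for small $\eta$.

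Start from $w^j_0=e^{\eta z^j_0}/\eta$ with $|z^j_0|<1$. While the bounds $C_0$ of Lemma 4 hold for the $z^j_k$, the update (1) gives
$$\frac{w^j_{k+1}}{w^j_k}=1+\eta\Big(\sum_l\pi_{k,jl}(z^l_k-z^j_k)-\alpha_k\nabla q_j(z^j_k)\Big)+O(\eta^2),$$
uniformly in $k$. Taking logarithms shows that the $z^j_k$ satisfy (8) with errors $O(\eta)$. For small $\eta$ these are at most $\varepsilon_0$. By induction and Lemma 4, (8) holds for all $k$. Hence $|w^j_k|=e^{\eta y^j_k}/\eta$ grows exponentially. Since $w^l_k/w^j_k=1+O(\eta)$, so does $|s_k|$.

Finally, $\sum_j\tilde q_j$ depends only on $\xi=\arg(w)/\eta$. So $f$ is positively homogeneous of degree two, and $f(w)\ge\eta^2|w|^2$. Euler's identity gives $|\nabla f(w)|\ge2f(w)/|w|$. Therefore $|\nabla f(w)|\ge2\eta^2|w|$ and $|\nabla f|^2\ge4\eta^2f$, which proves the remaining claims. ∎

### 7.3 Proofs for general step sizes

Replacing $f_j$ by $f_j/\gamma$ and $(\alpha,\omega)$ by $(\gamma\alpha,\gamma\omega)$ preserves the iterates and changes $R_K(\omega)$ by at most a constant factor. We therefore take $\gamma=1$. For any sequence, write $\Delta a_k=a_{k+1}-a_k$.

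**Proof of Proposition 1.** Let $P$ be the projection onto configurations of mean zero. Let $Z$ be the pseudoinverse of $I-\Pi$, so that $\|Z\|=1/p$. Identify $s\in\mathbb R^d$ with $(s,\dots,s)$. For $0<\beta\le p/20$, define
$$\Psi(s,\beta)=\min_{\mathbf u=P\mathbf u}\Big\{F(s+\mathbf u)+\frac1{2\beta}\langle\mathbf u,(I-\Pi)\mathbf u\rangle\Big\}.$$
The problem is strongly convex. Its minimizer satisfies $\mathbf u^*=-\beta Z\mathbf g^*$, where $\mathbf g^*=\mathbf g(s+\mathbf u^*)$, and
$$\Psi=F(s+\mathbf u^*)+\tfrac\beta2\langle\mathbf g^*,Z\mathbf g^*\rangle .$$
For $\beta=0$, use these formulas with $\mathbf u^*=0$. Smoothness and $F\ge0$ give $\|\mathbf g^*\|^2\le2\Psi$. Since $\|\mathbf u^*\|\le\|\mathbf g^*\|/20$, they also give $\Psi\le f(s)\le2\Psi$.

Let $\beta$ attain $R_K(\omega)$, and put $\beta_K=\beta_{K-1}$. Clipping shows that we may take $\beta_k\in[0,p/20]$. Let $\Psi_k,\mathbf u^*_k,\mathbf g^*_k$ correspond to $(s_k,\beta_k)$. Write
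$$\mathbf u_k=P\mathbf x_k,\qquad e_k=\|\mathbf u_k-\mathbf u_k^*\|,\qquad G_k=\|\mathbf g_k^*\|,$$
and let $\bar g_k$ be the mean of $\mathbf g(\mathbf x_k)$. Then $\Delta s_k=-\alpha_k\bar g_k$, and the mean of $\mathbf g^*_k$ is within $e_k$ of $\bar g_k$.

Use $-\beta_{k+1}Z\mathbf g_k^*$ as a trial point for $\Psi_{k+1}$. By smoothness,
$$\begin{aligned}\Psi_{k+1}&\le\Psi_k+\langle\mathbf g^*_k,\Delta s_k\rangle+\tfrac12|\Delta s_k|^2-\tfrac12\Delta\beta_k\langle\mathbf g_k^*,Z\mathbf g_k^*\rangle+\tfrac12(\Delta\beta_k)^2\|Z\mathbf g_k^*\|^2\\&\le\Psi_k-\tfrac12\alpha_k|\bar g_k|^2+\alpha_ke_k^2+p^{-1}|\Delta\beta_k|G_k^2.\end{aligned}\tag{9}$$

Next, $\mathbf u_{k+1}=\Pi\mathbf u_k-\alpha_kP\mathbf g(\mathbf x_k)$ and $\mathbf u^*_k=\Pi\mathbf u^*_k-\beta_kP\mathbf g^*_k$. Hence
$$\|\mathbf u_{k+1}-\mathbf u_k^*\|\le(1-p+\alpha_k)e_k+|\alpha_k-\beta_k|G_k .$$
The identity $\mathbf u^*=-\beta Z\mathbf g^*$ gives
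$$\|\Delta\mathbf u^*_k\|\le p^{-1}|\Delta\beta_k|G_k+\tfrac1{20}\big(\alpha_k|\bar g_k|+\|\Delta\mathbf u^*_k\|\big).$$
Together these yield $e_{k+1}\le(1-p/2)e_k+a_k$, where
$$a_k=\big(|\alpha_k-\beta_k|+2|\Delta\beta_k|/p\big)G_k+\alpha_k|\bar g_k| .$$
By convexity, $e_{k+1}^2\le(1-p/2)e_k^2+2a_k^2/p$.

Choose $k_0$ so that $\omega_{k+1}\le(1+p/4)\omega_k$ for $k\ge k_0$. For $k_0\le k<K$,
$$\frac{4\omega_{k+1}}pe_{k+1}^2\le\frac{4\omega_k}pe_k^2-\omega_ke_k^2+\frac{10\omega_k}{p^2}a_k^2 .$$
Add this to (9), and put $\mathcal E_k=\Psi_k+4\omega_ke_k^2/p$. The contribution of $\bar g_k$ to the last term is at most $20\omega_k\alpha_k^2|\bar g_k|^2/p^2\le\alpha_k|\bar g_k|^2/20$, so it is absorbed. We obtain
$$\mathcal E_{k+1}\le\mathcal E_k+C\big(|\Delta\beta_k|+\omega_k(\alpha_k-\beta_k)^2\big)G_k^2,$$
with $C$ depending only on $p$.

The value $\mathcal E_{k_0}$ is bounded independently of $\beta$. Under Assumption 1c), $G_k$ is bounded, and summation gives the first estimate. In general $G_k^2\le2\mathcal E_k$, which gives the second.

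If $R_K(\omega)$ is bounded, then $s_k$ is bounded by coercivity. So is $\mathbf u_k$, because $\|\mathbf u_{k+1}\|\le(1-p/2)\|\mathbf u_k\|+\alpha_k\|\mathbf g(s_k)\|$. ∎

**Proof of Theorem 3.** The upper bound is Proposition 1 with $\omega=\alpha$. The lower bound is trivial when $R_K$ is bounded, so assume $R_K\to\infty$. We first design a trajectory and then fit objectives to it.

*Step 1: a dual sequence.* Let $\kappa\in(0,1]$, to be chosen in Step 4. On a horizon $K$, minimize
$$\sum_{0<k<K}|\beta_k-\beta_{k-1}|+\frac\kappa2\sum_{k<K}\alpha_k(\alpha_k-\beta_k)^2 .$$
By clipping, the minimizer has entries in $[0,1]$. Put $z_k=\alpha_k-\beta_k$. The subgradient conditions provide $t_k\in[-1,1]$, with $t_0=t_K=0$, such that
$$\Delta t_k=\kappa\alpha_kz_k,\qquad t_{k+1}\Delta\beta_k=-|\Delta\beta_k|.\tag{10}$$
Letting $K\to\infty$ along a diagonal subsequence gives infinite sequences that satisfy (10) for all $k\ge0$.

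For these sequences, put $S_K=\sum_{k<K}\alpha_kz_k^2$ and $T_K=\sum_{0<k<K}|\beta_k-\beta_{k-1}|$. Then $S_K+T_K\ge R_K$. Summation by parts gives
$$\sum_{k<K}\alpha_k\Delta t_k=\kappa S_K+T_K+\beta_{K-1}t_K\ge\kappa S_K+T_K-1.\tag{11}$$

We also have
$$|\Delta z_k|\le|\Delta\alpha_k|\le\alpha_k\zeta_k.\tag{12}$$
This is immediate if $\Delta\beta_k=0$. If $\Delta\beta_k>0$, then $t_{k+1}=-1$, so (10) forces $z_k\le0\le z_{k+1}$. Thus $0\le\Delta z_k\le\Delta\alpha_k$. The case $\Delta\beta_k<0$ is symmetric.

*Step 2: the trajectory.* Let $\sigma_2,\dots,\sigma_N$ be eigenvectors of $\Pi$ orthogonal to $\mathbf 1$ and orthonormal in the standard inner product. Their eigenvalues satisfy $0<\lambda_n\le1-p$. Define
$$\rho_k=\sqrt{2+t_k}\in[1,2],\qquad w_{n,0}=0,\qquad w_{n,k+1}=\lambda_nw_{n,k}+\alpha_k\rho_k .$$
Since $\alpha_k\le p/20$, we have $0\le w_{n,k}\le1$.

Put $\eta=1/(8N)$ and $\Lambda=2/(p\eta)$. Starting from a large $\bar\zeta_0>\zeta_0$, define a positive sequence by
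$$\bar\zeta_{k+1}^2=(1-\tfrac12\eta\alpha_k)\bar\zeta_k^2+\tfrac12\eta\alpha_k\zeta_k^2 .$$
As $\zeta_k$ is nonincreasing, induction gives $\zeta_k\le\bar\zeta_k$ and $0\le-\Delta\bar\zeta_k\le\frac12\eta\alpha_k\bar\zeta_k$. Telescoping gives $\sum_k\alpha_k\bar\zeta_k^2<\infty$. Define speeds and displacements by
$$v_k=\Lambda\big(\kappa|z_k|+2\bar\zeta_k/\eta\big),\qquad\ell_k=\alpha_kv_k .$$
Both are bounded. Also $\ell_k\ge|\Delta t_k|$, so (11) implies $\sum_k\ell_k=\infty$.

We claim that
$$|\Delta v_k|,\ |\Delta\rho_k|,\ |\Delta w_{n,k}|\le\eta\ell_k.\tag{13}$$
By (12), $|\Delta v_k|\le2\Lambda\alpha_k\bar\zeta_k\le\eta\ell_k$. By (10), $|\Delta\rho_k|\le\kappa\alpha_k|z_k|\le\ell_k/\Lambda\le\eta\ell_k$.

For the last bound, choose $k_0$ with $\zeta_{k_0}\le p/4$. Take $\bar\zeta_0$ so large that $\eta\ell_k\ge1$ for $k\le k_0$, which settles those $k$. For $k\ge k_0$,
$$\ell_{k+1}\ge(1-\zeta_k)(1-\eta\alpha_k)\ell_k\ge(1-p/2)\ell_k,$$
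$$|\Delta(\alpha\rho)_k|\le2\alpha_k\zeta_k+\kappa\alpha_k|z_k|\le\ell_k/\Lambda=\tfrac12p\eta\ell_k .$$
The recursion $\Delta w_{n,k+1}=\lambda_n\Delta w_{n,k}+\Delta(\alpha\rho)_k$ now proves (13) by induction.

Write points of $\mathbb R^N$ as $(\xi_2,\dots,\xi_N,y)$. The intended iterate $x^j_k$ has coordinates
$$\xi^j_{n,k}=-\sigma_{n,j}w_{n,k},\qquad y_k=\sum_{i<k}\ell_i .$$

*Step 3: fitting the gradients.* By (13), each sequence $y_k\pm\xi^j_{n,k}$ increases by at least $\ell_k/2$ at step $k$. Define functions $\Phi$ and $A^\pm_{jn}$ on $\mathbb R$ by
$$\Phi'(y_k)=-v_k,\qquad(A^\pm_{jn})'(y_k\pm\xi^j_{n,k})=\tfrac12\sigma_{n,j}\rho_k,$$
with derivatives linear between nodes and constant to the left of the first node. These derivatives are bounded, and they are $\eta$-Lipschitz by (13). Set
$$Q_j(\xi,y)=\Phi(y)+\sum_{n=2}^N\big[A^+_{jn}(y+\xi_n)-A^-_{jn}(y-\xi_n)\big].$$
The $Q_j$ have a common Lipschitz constant $L_0$, and their smoothness constants are at most $4N\eta=1/2$. At $x^j_k$,
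$$\partial_{\xi_n}Q_j=\sigma_{n,j}\rho_k,\qquad\partial_yQ_j=-v_k .$$
So the intended trajectory is exactly the solution of (1) for the $Q_j$, started at zero.

*Step 4: growth of the objectives.* The trapezoid rule is exact between nodes. Hence
$$Q_j(x^j_{k+1})-Q_j(x^j_k)=-\frac{v_k+v_{k+1}}2\ell_k-\sum_n\sigma_{n,j}^2\frac{\rho_k+\rho_{k+1}}2\Delta w_{n,k}.$$
For each $n$, the discrete product rule gives
$$-\frac{\rho_k+\rho_{k+1}}2\Delta w_{n,k}=-\Delta(\rho w_n)_k+\frac{w_{n,k}+w_{n,k+1}}2\Delta\rho_k .$$
The first term telescopes to a bounded quantity. For the second, use
$$w_{n,k}=\frac{\alpha_k\rho_k-\Delta w_{n,k}}{1-\lambda_n},\qquad2\rho_k\Delta\rho_k=\Delta t_k-(\Delta\rho_k)^2 .$$
By (13), it equals $\alpha_k\Delta t_k/(2(1-\lambda_n))+O(\ell_k^2/p)$. Since $\ell_k^2\le\alpha_kv_k^2$ and $v_{k+1}\le2v_k$, summation gives
$$Q_j(x^j_K)\ge c_j\sum_{k<K}\alpha_k\Delta t_k-C'\sum_{k<K}\alpha_kv_k^2-C .$$
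Here $C'$ depends only on $p$, and
$$c_j=\sum_n\frac{\sigma_{n,j}^2}{2(1-\lambda_n)}\ge\frac12\Big(1-\frac1N\Big)\ge\frac14 .$$
Moreover, $\sum_{k<K}\alpha_kv_k^2\le2\Lambda^2\kappa^2S_K+C$. Choose $\kappa$ so that $2C'\Lambda^2\kappa\le1/8$. Then (11) yields
$$Q_j(x^j_K)\ge\frac\kappa8(S_K+T_K)-C\ge\frac\kappa8R_K-C.\tag{14}$$

*Step 5: coercivity.* All iterates lie in the convex set $\mathcal T=\{|\xi|\le1,\ y\ge0\}$. Let $H(0)=0$ and $H'(u)=\min(u/2,L_0+1)$, and define
$$f_j(x)=Q_j(x)+H(\operatorname{dist}(x,\mathcal T)).$$
The added term is a Moreau envelope of $(L_0+1)\operatorname{dist}(\cdot,\mathcal T)$. It is Lipschitz and $\frac12$-smooth, and its gradient vanishes on $\mathcal T$. So $f_j$ is Lipschitz and $1$-smooth, and the trajectory is unchanged.

Every point of $\mathcal T$ is within a bounded distance of some $x^j_k$. By (14) and $R_K\to\infty$, the function $Q_j$ is coercive on $\mathcal T$. Since
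$$f_j(x)\ge Q_j(\operatorname{proj}_{\mathcal T}x)+\operatorname{dist}(x,\mathcal T)-C,$$
the function $f_j$ is coercive on $\mathbb R^N$. Finally, $s_K=(0,y_K)$ is within distance $1$ of every $x^j_K$, so (14) gives $f(s_K)\ge\frac\kappa8R_K-C$. ∎

**Proof of Corollary 1.** Here $\zeta_k=O(k^{\nu-1})$, so $\nu<(1+\epsilon)/2$ makes the steps slowly varying. By Theorem 3, it suffices to show
$$1+R_K\asymp\sum_{k=1}^K\min\big(k^{\nu-1-\epsilon},k^{-3\epsilon}\big).$$
The better of the choices $\beta=\alpha$ and $\beta=0$ gives the upper bound.

For the lower bound, consider a full oscillation of the sine that begins at a large index $k$. It has length of order $k^{1-\nu}$. The step size exceeds $\frac52ak^{-\epsilon}$ on a fixed fraction of it, and is below $\frac32ak^{-\epsilon}$ on another fixed fraction. Either $\beta$ varies by at least $\frac12ak^{-\epsilon}$ during the oscillation, or $|\alpha-\beta|\ge\frac14ak^{-\epsilon}$ throughout one of these two sets. The oscillation therefore costs at least
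$$c\,k^{1-\nu}\min\big(k^{\nu-1-\epsilon},k^{-3\epsilon}\big).$$
Summing over disjoint oscillations completes the proof. ∎
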